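\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Stochastic Zeroth-order Global Optimization on Stiefel Manifolds:\\ A Parisi Formula for the Optimal Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

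\begin{document}
\maketitle

\begin{abstract}
We study the maximization of a black-box function over the Stiefel manifold $\St(n,p)$ from noisy evaluations on the manifold, when the function is drawn from a Gaussian process with a dot-product kernel. We find the leading-order limit of the best value that polynomially many evaluations can reach, as $p/n\to\lambda\in[0,1]$. The orthogonal group is included. The main result behind this is an exact formula for the global maximum, in terms of a deterministic control problem for singular values. It extends the Parisi formula, known for product spaces and spheres, to matrix manifolds whose rank is proportional to their size. The proof has two parts: (i) a criterion under which the Parisi formula holds for an arbitrary sequence of measures on spheres, proved without the cavity method or ultrametricity, and (ii) a verification of the criterion from a hidden convexity of the singular value flow. As a consequence, the optimal value lies between those of the spheres of the intrinsic and the ambient dimension, and in general equals neither.
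\end{abstract}

\section{Introduction}
This paper is about the black-box problem
\begin{equation}\label{problem}
\max\ f(X),\quad \mathrm{s.t.}\quad X\in\St(n,p):=\{X\in\R^{n\times p}:X^\top X=I_p\},
\end{equation}
in which an algorithm sees $f$ only through noisy values at feasible points. The manifold has intrinsic dimension $d=np-p(p+1)/2$ and ambient dimension $N=np$. Li, Balasubramanian and Ma \cite{LBM} showed that Riemannian derivatives can be estimated from such values. They obtained stationary points and approximate local optimizers at a cost polynomial in $d$.

Those guarantees say nothing about the value that is reached, and convexity cannot help, because a compact connected manifold carries no nonconstant geodesically convex function. The usual route to a global statement is Bayesian optimization, which draws $f$ from a Gaussian process. As noted in \cite{LBM}, its Riemannian versions were introduced without analysis. This leaves a basic question. \emph{How large a value can be reached in \eqref{problem} with a number of noisy evaluations polynomial in $d$?}

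The main obstacle is that the global maximum of $f$ is itself unknown. On the sphere ($p=1$), $f$ is a spin glass Hamiltonian and its maximum is given by the Parisi formula. The proofs of that formula use independent coordinates or the full rotational symmetry of the sphere. When $p$ is proportional to $n$, the entries of $X$ are tied by order $N$ constraints, and neither property is available. We remove this obstacle and answer the question exactly to leading order.

\subsection{Related Works}
Regret bounds for Gaussian process optimization \cite{SKKS,SBC,WSK} give rates, or approximation ratios, and not the exact limit of the optimal value in high dimension. Kernels on manifolds are used in \cite{JRCB}. Benning and D\"oring \cite{BD} prove that gradient span methods behave deterministically on high-dimensional isotropic Gaussian functions, and explain the link to spin glasses.

For the Parisi formula \cite{Par}, the upper bound is due to Guerra \cite{Gue}. The lower bound on the cube is due to Talagrand \cite{Tal1} and Panchenko \cite{Pan2}, the latter through the cavity method and ultrametricity \cite{Pan1}. The sphere was treated in \cite{Tal2,Che}, and the passage to the maximum in \cite{AC2,CS,JT2}. A constructive proof for the sphere is in \cite{HS2}. Extensions cover product measures with vector spins of fixed dimension \cite{Pan3}, and a fixed number of spheres \cite{Ko,BS}. Mourrat \cite{Mou} proves one-sided bounds in great generality by Hamilton--Jacobi methods. We know of no earlier matching lower bound on the orthogonal group, or on $\St(n,p)$ with $p$ proportional to $n$, for a nonlinear kernel. The values reached by efficient algorithms on the sphere and the cube are the subject of \cite{Sub,Sel,HS1}; we count evaluations only.

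Our proof borrows several ideas. It uses Guerra's interpolation and closes with a Gronwall inequality, as in \cite{Tal1}. Talagrand's two-replica bound is replaced by a contact point argument in the spirit of \cite{Mou}, applied to \emph{non-monotone} order parameters. The covariance bound is of the kind used in stochastic localization \cite{Eld,EM}, and the control representation comes from \cite{AC1,JT1}. The singular value problem is a time-dependent form of Matytsin's action \cite{Mat,GZ,GH}, whose convexity was exploited in \cite{Gui}.

\subsection{Motivating Applications}
\subsubsection{Black-box Search over Frames}
The topological dimension reduction problem described in \cite{LBM} asks for a projection in $\St(n,p)$, and has an objective that is much easier to evaluate than to differentiate. The squared exponential kernel and the Mat\'ern kernels of smoothness above one, restricted to $\St(n,p)$, are covered by our results. Under these priors we obtain the benchmark against which any search method is to be measured.

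\subsubsection{Quadratic Programs with Orthogonality Constraints}
Maximizing a quadratic form in the entries of an orthogonal matrix contains the generalized Procrustes problem. In the worst case it is studied through approximation algorithms \cite{Nem,NRV}. The quadratic kernel gives the Gaussian instance of this problem, and our formula gives its optimal value.

\subsection{Main Contributions}
Let $\xi$ be the kernel, and let $\Val(Q)$ be the largest expected value of $f$ that an algorithm can output after $Q$ noisy evaluations.
\begin{enumerate}[leftmargin=15pt,noitemsep]
\item In Section~\ref{sec:general}, we prove that the Parisi formula holds for any sequence of measures on spheres for which an auxiliary \emph{linear} model satisfies a quadratic upper bound (Theorem~\ref{thm:general}).
\item In Section~\ref{sec:stiefel}, we apply this to \eqref{problem}. The results are listed in Table~\ref{tab}.
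\begin{itemize}
\item When $p/n\to\lambda$, the ratio $\max f/\sqrt{np}$ converges to the constant $\mathcal E_\lambda(\xi)$ of Definition~\ref{def:E} (Theorem~\ref{thm:max}).
\item Polynomially many noisy evaluations on the manifold come arbitrarily close to this value (Theorem~\ref{thm:zo}).
\item We have $\sqrt{1-\lambda/2}\,\mathcal E_0\le\mathcal E_\lambda\le\mathcal E_0$, where $\mathcal E_0$ is the constant of the sphere (Corollary~\ref{cor:dim}).
\end{itemize}
\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|}
\hline
Kernel & Evaluations $Q$ & $\Val(Q)/\sqrt{np}$ as $n\to\infty$\\ \hline
any & any number & at most $\mathcal E_\lambda(\xi)$\\
any & $d^{k}$ with $k=k(\xi,\epsilon)$ & at least $\mathcal E_\lambda(\xi)-\epsilon$\\
polynomial of degree $k$ & $Q/d^k\to\infty$ & exactly $\mathcal E_\lambda(\xi)$\\ \hline
\end{tabular}
\caption{Optimal values for \eqref{problem} under Assumption~\ref{ass:prior}.}\label{tab}
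\end{table}

\section{Preliminaries and Methodology}\label{sec:prelim}
We first fix the model, then state the formula, and then introduce the linear model on which the proof rests.

\subsection{Gaussian Priors on the Stiefel Manifold}
\begin{assumption}\label{ass:prior}
The function $f$ is a centered Gaussian process with
\[
\E f(X)f(Y)=\xi\big(\Tr(X^\top Y)/p\big),\qquad \xi(q)=\sum_{k\ge1}\gamma_k^2q^k,\qquad 0<\xi'(1)<\infty.
\]
A query at $X\in\St(n,p)$ returns $f(X)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Neither $\xi$ nor $\sigma$ depends on $n$ or $p$.
\end{assumption}
A constant term in $\xi$ would only add a centered constant to $f$. We rescale by setting $x=\sqrt nX\in\R^N$, $\M=\sqrt n\,\St(n,p)$ and $H(x)=\sqrt Nf(X)$. Then $\|x\|^2=N$ and
\begin{equation}\label{cov}
\E H(x)H(x')=N\xi(\ip x{x'}/N).
\end{equation}
This defines a process on the whole sphere of radius $\sqrt N$, with $\E(H(x)-H(x'))^2\le\xi'(1)\|x-x'\|^2$. By Dudley's inequality, for $0<\rho\le1$,
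\begin{equation}\label{dudley}
\E\sup_{\|x-x'\|\le\rho\sqrt N}|H(x)-H(x')|\le CN\rho\sqrt{\log(3/\rho)}.
\end{equation}
The manifold $\M$ has a $\rho\sqrt N$-net of at most $(3/\rho)^N$ points. The group $O(n)$ acts transitively on $\M$, so every ball of that radius in $\M$ has invariant probability measure at least $(\rho/3)^N$.

\subsection{The Variational Formula}
We describe a distribution of singular values by its quantile function $y\in L^2(0,1)$. For nonnegative nondecreasing $y$, let
\[
W_\lambda(y)=-\frac\lambda4\int_0^1\!\!\int_0^1\log|y(u)^2-y(u')^2|\,du\,du'-\frac{1-\lambda}2\int_0^1\log y(u)\,du,
\]
where a term with coefficient zero is omitted. Let $W_\lambda=+\infty$ elsewhere. This functional is convex and lower semicontinuous, and $0$ is in the closure of its domain. For any such functional $W$ and square integrable forcing $v$, the gradient flow $\dot y+\partial W(y)\ni v$ has a unique solution from each point of the closed domain. Any two solutions satisfy \cite[Chapter III]{Bre}
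\begin{equation}\label{contract}
\tfrac12\tfrac d{dt}\|y-\tilde y\|^2\le\ip{v-\tilde v}{y-\tilde y}.
\end{equation}

\begin{definition}[Optimal value]\label{def:E}
Let $T=\xi'(1)$ and $r(t)=\min\{q\in[0,1]:\xi'(q)\ge t\}$. For bounded measurable $\zeta:[0,T]\to[0,\infty)$, set
\begin{equation}\label{V}
V_\lambda(\zeta)=\sup_{\|m_t\|\le1}\Big\{\ip{\mathbf 1}{y_T}-\frac12\int_0^T\zeta(t)\|m_t\|^2dt\ :\ \dot y_t+\partial W_\lambda(y_t)\ni\zeta(t)m_t,\ y_0=0\Big\},
\end{equation}
with the norm and inner product of $L^2(0,1)$. Then
\[
\mathcal E_\lambda(\xi)=\inf_{\zeta\text{ nondecreasing}}\Big\{V_\lambda(\zeta)-\frac12\int_0^T\zeta(t)r(t)\,dt\Big\}.
\]
\end{definition}

\subsection{The Linear Model}
Let $\mu_N$ be any probability measure on the sphere of radius $\sqrt N$ in $\R^N$. Fix $\beta>0$, and put $U(z)=\beta^{-1}\log\int e^{\beta\ip zx}d\mu_N(x)$. For any horizon $T$ and bounded measurable $\zeta:[0,T]\to[0,\infty)$, define
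\begin{equation}\label{control}
\psi_N(\zeta)=\frac1N\sup_{\|m_t\|\le\sqrt N}\E\Big[U(Z_T)-\frac12\int_0^T\zeta\|m_t\|^2dt\Big],\qquad dZ_t=\zeta m_t\,dt+dB_t,\quad Z_0=0.
\end{equation}
Here $B$ is a Brownian motion in $\R^N$ and $m$ is an adapted control, in the weak formulation. By It\^o's formula, $\psi_N(\zeta)=\Phi(0,0)/N$, where
\[
\partial_t\Phi+\tfrac12\big(\Delta\Phi+\zeta\|\nabla\Phi\|^2\big)=0,\qquad\Phi(T,\cdot)=U.
\]
On an interval where $\zeta$ is a positive constant, $e^{\zeta\Phi}$ evolves by Gaussian smoothing. As in \cite{AC1,JT1}, the spatial derivatives of $\Phi$ are bounded, and $\|\nabla\Phi\|\le\sqrt N$. The functional $\psi_N$ is nondecreasing in $\zeta$ and $\frac12$-Lipschitz in $L^1$.

\begin{assumption}[Quadratic upper bound]\label{ass:Q}
For every $T$ and every continuous nondecreasing $\zeta:[0,T]\to(0,\beta]$, there are constants $c,C>0$ and nondecreasing functions $\bar q_N:[0,T]\to[0,1]$ such that, for every continuous $\delta$ with $|\delta|\le c$,
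\[
\limsup_{N\to\infty}\Big\{\psi_N(\zeta+\delta)-\psi_N(\zeta)-\frac12\int_0^T\delta\,\bar q_N\Big\}\le C\int_0^T\delta^2.
\]
\end{assumption}
The assumption does not involve $\xi$. The perturbed function $\zeta+\delta$ need not be monotone.

\section{A Parisi Formula without Product Structure}\label{sec:general}
In this section $\mu_N$ is arbitrary and $H$ has covariance \eqref{cov}. Define
\[
F_N=\frac1{\beta N}\E\log\int e^{\beta H}d\mu_N,\qquad \mathcal P_N(\zeta)=\psi_N(\zeta)-\frac12\int_0^{\xi'(1)}\zeta r .
\]

\begin{theorem}\label{thm:general}
Let $\xi$ be as in Assumption~\ref{ass:prior}. If $(\mu_N)$ and $\beta$ satisfy Assumption~\ref{ass:Q}, then
\[
F_N-\inf\big\{\mathcal P_N(\zeta):\ \zeta:[0,\xi'(1)]\to[0,\beta]\text{ nondecreasing}\big\}\longrightarrow0.
\]
\end{theorem}

We interpolate between the linear model and $H$. Value is lost along the way only where the overlap of two samples differs from a reference path. We bound the rate of loss by the loss already incurred, which forces both to vanish.

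\subsection{The Interpolation}
Until the proof of Theorem~\ref{thm:general}, $\xi$ is a nonlinear polynomial. Write $\xi_0(q)=\xi(q)-\gamma_1^2q$ and $H(x)=\gamma_1\ip gx+\ip G{\Psi(x)}$. Here $g,G$ are independent standard Gaussian vectors and $\ip{\Psi(x)}{\Psi(x')}=N\xi_0(\ip x{x'}/N)$. Put
\[
D(q,q')=\xi(q)-\xi(q')-\xi'(q')(q-q'),\qquad\text{so that}\quad 0\le D(q,q')\le\tfrac12\xi''(1)(q-q')^2\ \text{ on }[0,1]^2 .
\]
Fix $\varepsilon\in(0,\beta)$ and $\eta\in(0,1)$. Let $I=[0,1+\eta]$ and $\kappa=(\beta-\varepsilon)/\eta$. Unmarked time integrals are over $I$. Let $\mathcal A$ be the set of Lipschitz paths $\pi$ on $I$ with $\pi(0)=0$, $\pi(1+\eta)=1$ and $0\le\pi'\le1$. For $\pi\in\mathcal A$ and $s\in[0,1]$, set
\[
\zeta_\pi(t)=\varepsilon+\kappa\,(t-\pi(t)),\qquad a_s(t)=\eta+\xi''(t\wedge1)-s\,(\xi'\circ\pi)'(t).
\]
Then $\zeta_\pi$ increases from $\varepsilon$ to $\beta$, and $a_s\ge\eta$ because $\pi(t)\le t\wedge1$. Call $\zeta$ \emph{admissible} if it is Lipschitz, takes values in $[\varepsilon/2,2\beta]$, and has $\zeta(0)=\varepsilon$ and $\zeta(1+\eta)=\beta$. For such $\zeta$, let $\Phi(t,w,z)$ solve
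\begin{equation}\label{pde}
\partial_t\Phi+\frac{a_s}2\big(\Delta_z\Phi+\zeta\|\nabla_z\Phi\|^2\big)=0,\qquad\Phi(1+\eta,w,z)=\frac1\beta\log\int e^{\beta\ip w{\Psi(x)}+\beta\ip zx}d\mu_N,
\end{equation}
and define
\[
\varphi_N(s,\zeta)=\frac1{\varepsilon N}\log\E\,e^{\varepsilon\Phi(0,\sqrt sG,\gamma_1g)},\qquad P_N(s,\zeta)=\varphi_N(s,\zeta)-\frac12\int a_s\zeta\pi .
\]

We attach a probability law to $(s,\zeta)$. Draw $(G,g)$ from the Gaussian law tilted by $e^{\varepsilon\Phi(0,\sqrt sG,\gamma_1g)}$, and fix $w=\sqrt sG$. Run $dZ_t=a_s\zeta\nabla_z\Phi\,dt+\sqrt{a_s}\,dB_t$ from $Z_0=\gamma_1g$. Finally, draw $x$ from the Gibbs measure in \eqref{pde} at $z=Z_{1+\eta}$. Let $\F_t$ be generated by $G$, $g$ and $(Z_{t'})_{t'\le t}$, and write
\[
m_t=\nabla_z\Phi(t,w,Z_t),\qquad q_t=\|m_t\|^2/N,\qquad R_t=\ip x{x'}/N,
\]
where $x'$ is a conditionally independent copy of $x$ given $\F_t$. Let $q^\uparrow$ be the nondecreasing rearrangement of the random path $q$.

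\begin{lemma}\label{lem:interp}
Let $\zeta$ and $\zeta+\delta$ be admissible. Under the law attached to $(s,\zeta)$, uniformly in $s$, $\pi$ and $\zeta$:
\begin{enumerate}[noitemsep]
\item[(a)] $\partial_sP_N(s,\zeta)=-\frac12\int\E D(R_t,\pi(t))\,\zeta'(t)\,dt$;
\item[(b)] $\int\E|R_t-q_t|\,dt\to0$ and $\E\int|q_t-q^\uparrow_t|\,dt\to0$;
\item[(c)] with probability tending to one,
\[
P_N(s,\zeta+\delta)-P_N(s,\zeta)\ge\frac12\int a_s\delta\,(q-\pi)-\frac1\varepsilon\int a_s\delta^2-N^{-1/4}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Differentiating \eqref{pde} once shows that $m_t$ and $M_t=\nabla_w\Phi(t,w,Z_t)$ are martingales. Hence $m_t=\E[x|\F_t]$ and $M_t=\E[\Psi(x)|\F_t]$. Let $K_t=\nabla_z^2\Phi(t,w,Z_t)$. The matrix quadratic variation of $m$ is $d[m]=a_sK_t^2dt$, and differentiating \eqref{pde} twice gives
\begin{equation}\label{hess}
K_t=\E\Big[\beta\,\Cov(x|\F_{1+\eta})+\int_t^{1+\eta}\zeta\,d[m]\ \Big|\ \F_t\Big].
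\end{equation}
The same identity holds for $\nabla_w^2\Phi$, with $\Psi(x)$ and $M$ in place of $x$ and $m$. We have $\E\|m_t\|^2=N\E R_t$ and $\E\|M_t\|^2=N\E\xi_0(R_t)$. Taking traces and integrating by parts, we get
\begin{align}
N^{-1}\E\big[\Delta_z\Phi+\zeta\|\nabla_z\Phi\|^2\big](t)&=\beta-\int_t^{1+\eta}\E R\;d\zeta,\label{trz}\\
N^{-1}\E\big[\Delta_w\Phi+\varepsilon\|\nabla_w\Phi\|^2\big](0)&=\beta\xi_0(1)-\int\E\xi_0(R)\,d\zeta.\label{trw}
\end{align}

For part (a), the factor $\sqrt s$ contributes one half of \eqref{trw} to $\partial_s\varphi_N$, by Gaussian integration by parts. By the Feynman--Kac formula, the rate $a_s$ contributes the integral of \eqref{trz} against $\frac12\partial_sa_s$. This equals $-\frac12\beta\xi_0'(1)+\frac12\int\xi_0'(\pi)\E R\,d\zeta$. With $\theta(q)=q\xi_0'(q)-\xi_0(q)$, the last term of $P_N$ contributes
\[
\frac12\int\zeta\,(\theta\circ\pi)'=\frac12\beta\theta(1)-\frac12\int\theta(\pi)\,d\zeta .
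\]
The three constant terms cancel, and the integrands add up to $-\frac12\E D(R,\pi)$.

For part (b), let $\Sigma_t=\Cov(x|\F_t)$. It equals the right side of \eqref{hess} with $\beta$ and $\zeta$ replaced by $1$, so $K_t\succeq\frac\varepsilon2\Sigma_t\succeq0$. Also $\E\int a_s\|K_t\|_F^2\le\E\|m_{1+\eta}\|^2\le N$. Therefore
\[
\E\int\|\Sigma_t\|_F^2\,dt\le\frac{4N}{\eta\varepsilon^2}.
\]
Since $\E[(R_t-q_t)^2|\F_t]=(2m_t^\top\Sigma_tm_t+\|\Sigma_t\|_F^2)/N^2$, the first claim follows. For $t<t'$ we have $(q_t-q_{t'})_+\le2|\ip{m_t}{m_{t'}-m_t}|/N$, whose second moment is at most $4\E\|\Sigma_t\|_F/N$. Thus $\E\iint_{t<t'}(q_t-q_{t'})_+\to0$. Now fix a level $c$. The sets $\{q>c\ge q^\uparrow\}$ and $\{q^\uparrow>c\ge q\}$ have the same measure $e(c)$, and the first lies to the left of the second. Hence
\[
\int|q-q^\uparrow|=2\int_0^1e(c)\,dc\le2\Big(\int_0^1e(c)^2dc\Big)^{1/2}\le2\Big(\iint_{t<t'}(q_t-q_{t'})_+\Big)^{1/2},
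\]
which gives the second claim.

For part (c), let $\tilde\Phi$ solve \eqref{pde} with $\tilde\zeta=\zeta+\delta$, and let $\tilde m_t=\nabla_z\tilde\Phi(t,w,Z_t)$. The two solutions have the same terminal value, so It\^o's formula gives
\[
(\tilde\Phi-\Phi)(0,w,Z_0)=\int a_s\Big(\frac\zeta2\|m\|^2-\zeta\ip m{\tilde m}+\frac{\tilde\zeta}2\|\tilde m\|^2\Big)dt+\int\sqrt{a_s}\,\ip{m-\tilde m}{dB}.
\]
The bracket is at least $\frac12(\zeta-\zeta^2/\tilde\zeta)\|m\|^2=\frac N2(\delta-\delta^2/\tilde\zeta)q_t$. The stochastic integral has variance $O(N)$. Moreover,
\[
\E\,e^{\varepsilon(\tilde\Phi-\Phi)(0,w,Z_0)}=e^{\varepsilon N(\varphi_N(s,\tilde\zeta)-\varphi_N(s,\zeta))}
\]
under the tilted law. The inequalities of Markov and Chebyshev now give (c).
\end{proof}

Identity \eqref{hess} holds for all bounded rates $a\ge0$ and all $0\le\zeta\le2\beta$, and it gives $0\le\Delta_z\Phi+\zeta\|\nabla_z\Phi\|^2\le2\beta N$. By the Feynman--Kac formula, $\varphi_N$ is therefore Lipschitz in $(a,\zeta)\in L^1\times L^1$, uniformly in $N$.

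\subsection{Choosing the Reference Path}
Let $\mathcal Q$ be the set of nondecreasing functions $I\to[0,1]$. It is compact in $L^1$. The following fact is used twice.

\begin{lemma}\label{lem:sign}
Let $\varrho\in\mathcal Q$, let $\chi$ be Lipschitz with $\chi(0)=0$ and $\chi(1+\eta)=1$, and let $\Lambda$ be a primitive of $a_s(\chi-\varrho)$. If $\chi'\le0$ almost everywhere on $\{\Lambda<0\}$, then $\Lambda\ge0$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:sign}]
Let $J$ be a component of $\{\Lambda<0\}$. Since $\chi$ is nonincreasing on $J$, we have $J\ne I$. If $0\in J$, then $\chi\le0\le\varrho$ on $J$. So $\Lambda$ is nonincreasing there and cannot reach zero at the right end. The case $1+\eta\in J$ is symmetric. Otherwise $\Lambda$ vanishes at both ends of $J$. As $\chi-\varrho$ is nonincreasing on $J$, $\Lambda$ first rises and then falls. This gives $\Lambda\ge0$ on $J$, a contradiction.
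\end{proof}

The function $\varphi_N(0,\cdot)$ does not depend on $\pi$. Given any subsequence, we pass to a further one along which it converges, to $\varphi$ say. We then fix a minimizer $\pi$ of
\begin{equation}\label{choose}
\varphi(\zeta_\pi)+\frac\kappa4\int a_0\pi^2
\end{equation}
over the compact set $\mathcal A$. For $L>0$, let $\mathcal D$ be the set of Lipschitz functions $\delta$ that vanish at both ends of $I$ and have $\delta'\ge-L$. They satisfy $|\delta|\le2L$, so $\zeta_\pi+\delta$ is admissible if $L\le\varepsilon/4$. The set $\zeta_\pi+\mathcal D$ has bounded total variation, and the functions $P_N$ are uniformly Lipschitz on $[0,1]\times(\zeta_\pi+\mathcal D)$, with the $L^1$ metric on the second factor. Along a further subsequence they converge uniformly to a function $P$.

\begin{lemma}\label{lem:ref}
Under Assumption~\ref{ass:Q}, for small enough $L$ there are a constant $C$ and a continuous $\Lambda_0\ge0$ such that $\zeta_\pi'=0$ almost everywhere outside $\mathcal S:=\{\Lambda_0=0\}$, and
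\[
P(0,\zeta_\pi+\delta)\le P(0,\zeta_\pi)+\frac12\int\Lambda_0\,(\delta')_+ +C\int\delta^2\qquad\text{for all }\delta\in\mathcal D .
\]
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:ref}]
After the time change $t\mapsto\gamma_1^2+\int_0^ta_0$, the function $\varphi_N(0,\cdot)$ is $\psi_N$, with $\zeta$ extended by $\varepsilon$ on $[0,\gamma_1^2]$. Assumption~\ref{ass:Q} and compactness give $\bar q\in\mathcal Q$ such that
\begin{equation}\label{Qlim}
\varphi(\zeta_\pi+\delta)\le\varphi(\zeta_\pi)+\frac12\int a_0\delta\bar q+C\int\delta^2
\end{equation}
for all uniformly small Lipschitz $\delta$ that vanish at the ends. Let $\Lambda_0$ be a primitive of $a_0(\pi-\bar q)$. Move $\pi$ slightly toward any $\tilde\pi\in\mathcal A$ in \eqref{choose}. Since $\zeta_{\tilde\pi}-\zeta_\pi=-\kappa(\tilde\pi-\pi)$, minimality and \eqref{Qlim} give
\[
0\le\int a_0(\pi-\bar q)(\tilde\pi-\pi)=-\int\Lambda_0(\tilde\pi'-\pi').
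\]
Thus $\pi'$ maximizes $\int\Lambda_0\pi'$ subject to $0\le\pi'\le1$ and $\int\pi'=1$. We can therefore choose the additive constant in $\Lambda_0$ so that, almost everywhere, $\pi'=1$ on $\{\Lambda_0>0\}$ and $\pi'=0$ on $\{\Lambda_0<0\}$. Lemma~\ref{lem:sign} gives $\Lambda_0\ge0$. Hence $\zeta_\pi'=\kappa(1-\pi')$ vanishes outside $\mathcal S$. The bound follows from \eqref{Qlim}, because $\int a_0\delta(\bar q-\pi)=\int\Lambda_0\delta'$.
\end{proof}

\subsection{Propagating the Quadratic Bound}
Call $\varrho\in\mathcal Q$ a \emph{profile} at $(s,\zeta)$ if, for all $\tilde\zeta\in\zeta_\pi+\mathcal D$,
\begin{equation}\label{profile}
P(s,\tilde\zeta)\ge P(s,\zeta)+\frac12\int a_s(\tilde\zeta-\zeta)(\varrho-\pi)-\frac1\varepsilon\int a_s(\tilde\zeta-\zeta)^2 .
\end{equation}

\begin{lemma}\label{lem:dini}
Let $\zeta\in\zeta_\pi+\mathcal D$. Every Dini derivative of $P(\cdot,\zeta)$ at $s$ is an average of the numbers $-\frac12\int D(\varrho,\pi)\zeta'$ over profiles $\varrho$ at $(s,\zeta)$.
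\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:dini}]
By the mean value theorem and a diagonal choice, the Dini derivative is the limit of $\partial_sP_N(s_N,\zeta)$ along a subsequence, for some $s_N\to s$. We may assume that the law of $q^\uparrow$ at $(s_N,\zeta)$ converges to a law $\nu$ on $\mathcal Q$. By parts (a) and (b) of Lemma~\ref{lem:interp}, the limit is the $\nu$-average of $-\frac12\int D(\varrho,\pi)\zeta'$. By parts (b) and (c), each $\tilde\zeta$ satisfies \eqref{profile} for $\nu$-almost every $\varrho$. It suffices to apply this to a countable dense set of $\tilde\zeta$.
\end{proof}

Where $\zeta$ decreases, the derivative in Lemma~\ref{lem:dini} has the wrong sign for an upper bound. The next lemma, which is the key step, shows that the bound of Lemma~\ref{lem:ref} survives all the same. Choose $C_0\ge\max\{1/L,4C/\eta\}$, let $C_s=C_0e^{2\xi''(1)s/\eta}$, and set
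\[
\mathcal B_s(\delta)=\frac12\int\Lambda_0\,(\delta')_+ +\frac{C_s}4\int a_s\delta^2 .
\]

\begin{lemma}\label{lem:barrier}
For all $s\in[0,1]$ and $\delta\in\mathcal D$, we have $P(s,\zeta_\pi+\delta)\le P(0,\zeta_\pi)+\mathcal B_s(\delta)$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
Fix $L'>0$. Let $\Gamma(s)$ be the maximum of $P(s,\zeta_\pi+\delta)-\mathcal B_s(\delta)$ over $\delta\in\mathcal D$ with $\delta'\le L'$. This set is compact and $\mathcal B_s$ is lower semicontinuous on it, so the maximum is attained. The function $\Gamma$ is Lipschitz, and $\Gamma(0)\le P(0,\zeta_\pi)$ by Lemma~\ref{lem:ref}. As $L'$ is arbitrary, it is enough to show that $\Gamma'(s)\le0$ wherever the derivative exists.

Let $\delta$ be a maximizer at such an $s$, and let $\varrho$ be any profile at $(s,\zeta_\pi+\delta)$. Put $\chi=\pi+C_s\delta$, and let $\Lambda$ be a primitive of $a_s(\chi-\varrho)$. Move $\delta$ slightly toward a competitor $\tilde\delta$. Maximality, \eqref{profile} and convexity of the positive part give
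\[
\int\Lambda\,(\tilde\delta'-\delta')=\int a_s(\varrho-\chi)(\tilde\delta-\delta)\le\int\Lambda_0\big((\tilde\delta')_+-(\delta')_+\big).
\]
So $\delta'$ maximizes the concave functional $\int(\Lambda\delta'-\Lambda_0(\delta')_+)$ subject to $-L\le\delta'\le L'$ and $\int\delta'=0$. Absorb the Lagrange multiplier of the last constraint into $\Lambda$. Then, for almost every $t$, $\delta'(t)$ maximizes $v\mapsto\Lambda(t)v-\Lambda_0(t)v_+$ on $[-L,L']$. Since $\Lambda_0\ge0$, we get
\[
\delta'=-L\ \text{ on }\{\Lambda<0\},\qquad\delta'\ge0\ \text{ on }\{\Lambda>0\}.
\]
On the first set $\chi'\le1-C_sL\le0$, so $\Lambda\ge0$ by Lemma~\ref{lem:sign}. Hence $\{\delta'<0\}\subset\{\Lambda=0\}$ up to a null set.

The derivative of a function of bounded variation vanishes almost everywhere on its zero set. We apply this to $\Lambda$ and then to $\chi-\varrho$. Almost everywhere on $\{\delta'<0\}$ we obtain $\chi=\varrho$ and $\chi'=\varrho'\ge0$, and so
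\[
\varrho-\pi=C_s\delta,\qquad\delta'\ge-1/C_s .
\]
Since $D\ge0$ and $\zeta_\pi'\ge0$, it follows that
\[
-\frac12\int D(\varrho,\pi)(\zeta_\pi'+\delta')\le\frac12\int_{\{\delta'<0\}}D(\varrho,\pi)|\delta'|\le\frac{\xi''(1)C_s}4\int\delta^2\le\partial_s\mathcal B_s(\delta).
\]
The last step uses $\partial_s(C_sa_s)\ge\eta\,\partial_sC_s-\xi''(1)C_s=\xi''(1)C_s$. This holds for every profile. By Lemma~\ref{lem:dini}, all Dini derivatives of $s'\mapsto P(s',\zeta_\pi+\delta)-\mathcal B_{s'}(\delta)$ at $s$ are nonpositive. That function lies below $\Gamma$ and touches it at $s$. Comparing left difference quotients gives $\Gamma'(s)\le0$.
\end{proof}

\begin{proposition}\label{prop:noloss}
Under Assumption~\ref{ass:Q}, $P(1,\zeta_\pi)=P(0,\zeta_\pi)$.
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:noloss}]
Let $\mathcal L(s)=P(0,\zeta_\pi)-P(s,\zeta_\pi)\ge0$. Take a profile $\varrho$ at $(s,\zeta_\pi)$ and put $e=\varrho-\pi$. By \eqref{profile} and Lemma~\ref{lem:barrier},
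\begin{equation}\label{test}
\mathcal L(s)\ge\frac12\int a_s\delta e-\Big(\frac1\varepsilon+\frac{C_1}4\Big)\int a_s\delta^2-\frac12\int\Lambda_0(\delta')_+\qquad\text{for all }\delta\in\mathcal D.
\end{equation}
The function $e(t)+t$ is nondecreasing, and $-t\le e(t)\le1+\eta-t$. For $t\in\R$, define
\[
\delta^+(t)=\sup_{t'\in\mathcal S,\,t'\le t}\big(e(t')-(t-t')\big)_+,\qquad\delta^-(t)=\sup_{t'\in\mathcal S,\,t'\ge t}\big(-e(t')-(t'-t)\big)_+,
\]
where an empty supremum is zero. Let $\delta^\circ=\delta^+-\delta^-$. On $I$ we have $0\le\delta^\pm\le(\pm e)_+$, with equality on the right at points of $\mathcal S$. Hence $\delta^\circ e\ge(\delta^\circ)^2$, and $\delta^\circ=e$ on $\mathcal S$. Furthermore, $\delta^\circ$ is supported in $I$, its distributional derivative is at least $-2$, and it is nonincreasing on each component of $\R\setminus\mathcal S$.

Contract $\delta^\circ$ slightly toward the midpoint of $I$ and mollify it. This gives smooth $\delta_j\to\delta^\circ$ in $L^2$, supported in $I$, with $\delta_j'\ge-3$. The function $(\delta_j')_+$ has integral at most $6$ and is supported within distance $o(1)$ of $\mathcal S$. Thus $\int\Lambda_0(\delta_j')_+\to0$. Use $\delta=\tau\delta_j$ in \eqref{test}, with $\tau=\min\{L/3,(4/\varepsilon+C_1)^{-1}\}$, and let $j\to\infty$. We get
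\[
\mathcal L(s)\ge\frac{\tau\eta}4\int_{\mathcal S}(\varrho-\pi)^2 .
\]
On the other hand, $0\le\zeta_\pi'\le\kappa1_{\mathcal S}$ gives $\frac12\int D(\varrho,\pi)\zeta_\pi'\le\frac14\kappa\xi''(1)\int_{\mathcal S}(\varrho-\pi)^2$. By Lemma~\ref{lem:dini}, $\mathcal L'\le\kappa\xi''(1)(\tau\eta)^{-1}\mathcal L$ almost everywhere. Since $\mathcal L(0)=0$, Gronwall's inequality gives $\mathcal L(1)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The infimum may be restricted to $\zeta$ that vanish on $[0,\xi'(0)]$, because $r=0$ there and $\psi_N$ is monotone. This settles the case of linear $\xi$. Truncating $\xi$ to its part $\xi_{\le k}$ of degree at most $k$ changes $F_N$ by at most $\beta(\xi-\xi_{\le k})(1)/2$, by Jensen's inequality. It changes the horizon, and changes $r$ in $L^1$, by at most $(\xi-\xi_{\le k})'(1)$. So it changes the infimum by at most a constant times $\beta(\xi-\xi_{\le k})'(1)$. We may thus assume that $\xi$ is a nonlinear polynomial.

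Below, $O(\cdot)$ hides constants that depend only on $\beta$ and $\xi$. For any $\pi\in\mathcal A$, define $\hat\zeta_\pi(\xi'(t))=\zeta_\pi(t)$ for $0<t\le1$, and $\hat\zeta_\pi=0$ on $[0,\xi'(0)]$. By Gaussian concentration, replacing $\varepsilon^{-1}\log\E e^{\varepsilon\Phi}$ by $\E\Phi$ changes $\varphi_N$ by at most $\varepsilon\xi(1)/2$. Also $\int a_1=O(\eta)$, $\int|a_0-\xi''1_{[0,1]}|=O(\eta)$ and $|\pi(t)-t|\le\eta$. The Lipschitz property of $\varphi_N$ therefore gives
\begin{equation}\label{ends}
P_N(1,\zeta_\pi)=F_N+O(\varepsilon+\eta),\qquad P_N(0,\zeta_\pi)=\mathcal P_N(\hat\zeta_\pi)+O(\varepsilon+\eta).
\end{equation}
Proposition~\ref{prop:noloss} holds along a further subsequence of every subsequence. Hence $\liminf(F_N-\inf\mathcal P_N)\ge-O(\varepsilon+\eta)$.

Conversely, parts (a) and (b) of Lemma~\ref{lem:interp} give $P_N(1,\zeta_\pi)\le P_N(0,\zeta_\pi)+o(1)$, uniformly over $\pi\in\mathcal A$. Every nondecreasing function $[0,1]\to[0,\beta]$ is within $O(\varepsilon+\eta)$ in $L^1$ of some $\zeta_\pi$. To see this, extend it by $0$ on the left and $\beta$ on the right, average it over $[t-\eta,t]$, and map $[0,\beta]$ affinely onto $[\varepsilon,\beta]$. So \eqref{ends} gives $\limsup(F_N-\inf\mathcal P_N)\le O(\varepsilon+\eta)$. Letting $\varepsilon,\eta\to0$ completes the proof.
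\end{proof}

\section{Stochastic Zeroth-order Global Optimization on Stiefel Manifolds}\label{sec:stiefel}
From now on $\mu_N$ is the invariant probability measure on $\M=\sqrt n\,\St(n,p)$. We reduce its linear model to singular values, verify Assumption~\ref{ass:Q}, and deduce the optimal value.

\subsection{Reduction to Singular Values}
Let $h(Z)=\max_{x\in\M}\ip Zx=\sqrt n\,\|Z\|_*$, where $\|\cdot\|_*$ is the nuclear norm. Let $\psi_N^h$ be \eqref{control} with $h$ in place of $U$. It is also $\frac12$-Lipschitz in $L^1$, by mollification of $h$.

Assume $p<n$. We identify $\R^p$ with the step functions in $L^2(0,1)$ that have $p$ equal steps. Thus $\ip y{y'}=p^{-1}\sum_iy_iy_i'$, and norms and gradients on $\R^p$ refer to this inner product. On the chamber $0<y_1<\dots<y_p$, let
\[
W(y)=-\frac1{2N}\Big[\sum_{i<j}\log(y_j^2-y_i^2)+(n-p)\sum_i\log y_i\Big]=-\sum_\alpha c_\alpha\log\alpha(y).
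\]
Here $\alpha$ runs over the linear forms $y_j\pm y_i$ for $i<j$ and $y_i$, and $c_\alpha>0$. The function $W$ is convex, and
\begin{equation}\label{gradW}
-(\nabla W)_i=\frac1n\sum_{j\ne i}\frac{y_i}{y_i^2-y_j^2}+\frac{n-p}{2ny_i}.
\end{equation}
The hidden convexity is that $\|\nabla W\|^2$ is convex too. Write $s_i=y_i^2$. The cross terms in the square of \eqref{gradW} are multiples of $\sum_{i\ne j}(s_i-s_j)^{-1}$ and of the sum of $s_i/((s_i-s_j)(s_i-s_k))$ over distinct $i,j,k$. Both sums vanish, which gives the classical identity
\begin{equation}\label{calogero}
\|\nabla W\|^2=\frac1{4n^2p}\Big[\sum_{i<j}\Big(\frac2{(y_j-y_i)^2}+\frac2{(y_j+y_i)^2}\Big)+\sum_i\frac{(n-p)^2}{y_i^2}\Big].
\end{equation}

Let $n\ell_1^2<\dots<n\ell_p^2$, with $\ell_i>0$, be the zeros of the Laguerre polynomial $L_p^{(n-p-1)}$. Its differential equation says that $-\nabla W(\ell)=\ell/2$. So $\sqrt t\,\ell$ is a gradient flow of $W$, and $\|\ell\|^2=(n-1)/n$. By \cite[Theorem 6.31.3]{Sze} and the bound $j_\nu>\nu$ for the first Bessel zero, the smallest zero of $L_p^{(\nu)}$ is at least $\nu^2/(4p+2\nu+2)$. Hence
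\begin{equation}\label{edge}
\ell_1\ge(n-p-1)/(2n).
\end{equation}
Let $V_{n,p}(\zeta)$ be \eqref{V} with $W$ in place of $W_\lambda$, with controls in $\R^p$, and with initial point $\ell/n$.

\begin{lemma}\label{lem:radial}
For every bounded $\zeta\ge0$ on $[0,T]$, we have $|\psi_N^h(\zeta)-V_{n,p}(\zeta)|\le\sqrt{(T+1)/n}$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:radial}]
Let $\sqrt n\,Y_t$ be the vector of singular values of $Z_t$ in \eqref{control}. By \cite{Bru} and Girsanov's theorem, $Y_t$ lies in the chamber for all $t>0$, and
\[
dY_t=\big(-\nabla W(Y_t)+\zeta\hat m_t\big)dt+n^{-1/2}db_t .
\]
Here $b$ consists of $p$ independent Brownian motions, and $\sqrt n\,\hat m_t$ is the diagonal of $m_t$ in the singular bases of $Z_t$. Thus $\|\hat m_t\|^2\le\|m_t\|^2/N$. Every deterministic $\hat m$ with $\|\hat m_t\|\le1$ is realized, with equality, by a feedback control that is diagonal in these bases. Let $y$ solve the equation without noise, with the same $\hat m$, from $\ell/n$. By convexity of $W$ and It\^o's formula, $\E\|Y_T-y_T\|^2\le n^{-2}+T/n$. Since $h(Z_T)/N=\ip{\mathbf 1}{Y_T}$, both inequalities follow.
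\end{proof}

The next two approximation results are proved in the appendices.

\begin{lemma}\label{lem:temp}
For $S\ge4$, let $U_S(z)=\beta^{-1}\log\big(\E e^{\beta h(z+B_S)}/\E e^{\beta h(B_S)}\big)$. Then
\[
0\le U_S(z)-U(z)\le C_\beta\,(N+\|z\|^2)\,S^{-1/2}\log S .
\]
\end{lemma}

\begin{lemma}\label{lem:limit}
If $p<n$, $p\to\infty$ and $p/n\to\lambda\in[0,1]$, then $V_{n,p}(\zeta)\to V_\lambda(\zeta)$, uniformly over nondecreasing $\zeta:[0,T]\to[0,\beta]$.
\end{lemma}

\subsection{The Quadratic Upper Bound}
Let $\zeta$ be bounded above and below by positive constants. For a path $y$ from $\ell/n$, put
\[
v=\dot y+\nabla W(y),\qquad J_\zeta(y)=\ip{\mathbf 1}{y_T}-\int_0^T\frac{\|v_t\|^2}{2\zeta(t)}\,dt .
\]

\begin{lemma}\label{lem:opt}
The functional $J_\zeta$ has a maximizer $y$. For it, $m=v/\zeta$ has all coordinates in $[0,1]$, and $\|m_t\|$ is nondecreasing. In particular $\max J_\zeta=V_{n,p}(\zeta)$. Moreover,
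\begin{equation}\label{slope}
\alpha(m_t)/\alpha(y_t)\le1/(\ell_1\sqrt t)\qquad\text{for all }\alpha\text{ and }t>0.
\end{equation}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:opt}]
By \eqref{contract}, $\int\|v\|^2$ is bounded along a maximizing sequence. Since $\frac d{dt}W(y)\le\|v\|^2/4$, the paths stay in a compact subset of the chamber. So a maximizer exists. It satisfies the Euler--Lagrange equation
\begin{equation}\label{EL}
\dot m=\nabla^2W(y)\,m,\qquad m_T=\mathbf 1.
\end{equation}
The matrix $\nabla^2W$ is positive semidefinite, so $\|m_t\|$ is nondecreasing. It has nonpositive off-diagonal entries and nonnegative row sums. The maximum principle in reversed time then gives $0\le m_i\le1$. The same sign pattern and $v\ge0$ give, by the comparison principle for cooperative systems, $y_t\ge\sqrt{t+n^{-2}}\,\ell$ coordinatewise.

Let $k_i=m_i/y_i$ and $s_i=y_i^2$. Substituting \eqref{gradW} into \eqref{EL} and into $\dot y=\zeta m-\nabla W$ gives
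\[
-\dot k_i=\zeta k_i^2+\sum_{j\ne i}c_{ij}(k_j-k_i),\qquad c_{ij}=\frac{2s_j}{n(s_i-s_j)^2}.
\]
In reversed time, the differences $k_i-k_{i+1}$ therefore solve a linear system. In the equation for the $i$-th difference, the coefficient of the $l$-th one is
\[
\sum_{j\le l}(c_{ij}-c_{i+1,j})\quad\text{if }l<i,\qquad\qquad\sum_{j>l}(c_{i+1,j}-c_{ij})\quad\text{if }l>i .
\]
These coefficients are nonnegative. At time $T$ we have $k_i=1/y_i$, so the differences start out positive. Hence $k_1\ge\dots\ge k_p$ at all times. It follows that $(m_j\pm m_i)/(y_j\pm y_i)\le k_1$ for $i<j$. Since $k_1\le1/y_1\le1/(\ell_1\sqrt t)$, we obtain \eqref{slope}.
\end{proof}

\begin{proposition}\label{prop:Q}
If $\limsup p/n<1$, then Assumption~\ref{ass:Q} holds for every $\beta>0$.
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:Q}]
Let $\zeta:[0,T]\to(0,\beta]$ be continuous and nondecreasing. Put $S=\sqrt n$. On $(T,T+S]$, extend $\zeta$ by $\beta$ and extend the perturbation $\delta$ by $0$. Over this interval the terminal function $h$ evolves into $U_S$ plus a constant. In \eqref{control} we have $\E\|Z_T\|^2=O(N)$. So Lemmas~\ref{lem:temp} and~\ref{lem:radial} give
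\begin{equation}\label{transfer}
\psi_N(\zeta+\delta)-\psi_N(\zeta)=V_{n,p}(\zeta+\delta)-V_{n,p}(\zeta)+o(1),
\end{equation}
where the right side has horizon $T+S$. The constants below do not depend on $n$, $p$ or $S$.

Let $y^*$ maximize $J_\zeta$, with $v^*=\zeta m^*$. For another path $y$, write
\[
\mathsf y=y-y^*,\qquad\mathsf v=v-v^*,\qquad\mathcal G=J_\zeta(y^*)-J_\zeta(y).
\]
We claim that
\begin{equation}\label{coercive}
\int_0^T\|\mathsf v\|^2\le C\mathcal G .
\end{equation}
We have $\frac12\|v\|^2=\frac12\|\dot y\|^2+\frac12\|\nabla W(y)\|^2+\frac d{dt}W(y)$. Subtracting from both sides their first-order expansions about $y^*$ gives
\begin{equation}\label{remainders}
\tfrac12\|\mathsf v\|^2-\zeta\,\mathsf r=\mathsf a+\dot{\mathsf b}.
\end{equation}
Here $\mathsf a$ is the remainder of $\frac12\|\dot y\|^2+\frac12\|\nabla W\|^2$, so $\mathsf a\ge\frac12\|\dot{\mathsf y}\|^2$ by \eqref{calogero}. The other two terms are
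\[
\mathsf b=W(y)-W(y^*)-\ip{\nabla W(y^*)}{\mathsf y},\qquad\mathsf r=\sum_\alpha c_\alpha\frac{\alpha(m^*)}{\alpha(y^*)}\cdot\frac{\alpha(\mathsf y)^2}{\alpha(y)\alpha(y^*)} .
\]
We compare them with
\[
\mathsf e:=\sum_\alpha c_\alpha\frac{\alpha(\mathsf y)^2}{\alpha(y)\alpha(y^*)}=\ip{\nabla W(y)-\nabla W(y^*)}{\mathsf y}=\ip{\mathsf v}{\mathsf y}-\frac12\frac d{dt}\|\mathsf y\|^2 .
\]
Convexity gives $0\le\mathsf b\le\mathsf e$, and \eqref{slope} gives $\mathsf r\le\mathsf e/(\ell_1\sqrt t)$. By \eqref{edge}, $\ell_1$ is bounded away from zero.

The first variation of $J_\zeta$ at $y^*$ vanishes by \eqref{EL}, so $\mathcal G=\int_0^{T+S}(\mathsf a+\dot{\mathsf b})/\zeta$. Now $\mathsf b\ge0$, $\mathsf b_0=0$, and $1/\zeta$ is nonincreasing. Integration by parts thus gives $\int\dot{\mathsf b}/\zeta\ge0$. Consequently,
\begin{equation}\label{gap}
\int_0^{T+S}\mathsf a\le\beta\mathcal G,\qquad\|\mathsf y_t\|^2\le2\beta t\,\mathcal G .
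\end{equation}
Let $\vartheta$ equal $1$ on $[0,T]$ and decrease linearly to $0$ at $T+1$. Put $\omega=2\vartheta+\beta\vartheta^2/(\ell_1\sqrt t)$. This function is nonincreasing and at most $C\vartheta/\sqrt t$. Multiply \eqref{remainders} by $\vartheta^2$ and integrate over $[0,T+1]$. Two integrations by parts and \eqref{gap} give
\[
\frac12\int\vartheta^2\|\mathsf v\|^2\le\beta\mathcal G+\int\omega\,\mathsf e\le\beta\mathcal G+\int\omega\ip{\mathsf v}{\mathsf y}\le\beta\mathcal G+C\sqrt{\mathcal G}\int\vartheta\|\mathsf v\| .
\]
Young's inequality now proves \eqref{coercive}.

Finally, $\|v^*\|\le\beta$, and
\[
J_{\zeta+\delta}(y)=V_{n,p}(\zeta)-\mathcal G+\frac12\int_0^T\frac{\delta}{\zeta(\zeta+\delta)}\|v^*+\mathsf v\|^2 .
\]
If $|\delta|$ is at most a small constant, then \eqref{coercive} and Young's inequality bound the right side by $V_{n,p}(\zeta)+\frac12\int\delta\|m^*\|^2+C\int\delta^2$. We maximize over $y$ and use \eqref{transfer}. This gives Assumption~\ref{ass:Q} with $\bar q_N=\|m^*\|^2$.
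\end{proof}

\subsection{The Global Maximum}
We can now prove our main result.

\begin{theorem}\label{thm:max}
Suppose that Assumption~\ref{ass:prior} holds, $p\le n$, $p\to\infty$ and $p/n\to\lambda\in[0,1]$. Then
\[
\frac1{\sqrt{np}}\max_{X\in\St(n,p)}f(X)\longrightarrow\mathcal E_\lambda(\xi)\qquad\text{in }L^2 .
\]
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:max}]
The variance of $\max f$ is at most $\xi(1)$, so it is enough to treat $\E\max_\M H/N$. Suppose first that $\lambda<1$. By Proposition~\ref{prop:Q}, the conclusion of Theorem~\ref{thm:general} holds for every $\beta\ge2$. Take $\rho=\beta^{-2}$, and restrict each Gibbs integral to the ball of radius $\rho\sqrt N$ around a maximizer. With \eqref{dudley}, this gives
\[
0\le\frac{\E\max_\M H}N-F_N\le\frac{C\log\beta}\beta,\qquad0\le h(z)-U(z)\le\rho\sqrt N\|z\|+\frac N\beta\log\frac3\rho .
\]
For $\zeta\le\beta$ we have $\E\|Z_T\|\le C\beta\sqrt N$ in \eqref{control}. Hence $|\psi_N-\psi_N^h|\le C\beta^{-1}\log\beta$, where $C$ depends only on $\xi$. By Lemmas~\ref{lem:radial} and~\ref{lem:limit},
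\[
\limsup_{n\to\infty}\Big|\frac{\E\max_\M H}N-\inf_{\zeta\le\beta}\Big\{V_\lambda(\zeta)-\frac12\int\zeta r\Big\}\Big|\le\frac{C\log\beta}\beta,
\]
where $\zeta$ is nondecreasing. Letting $\beta\to\infty$ proves the claim.

Now let $\lambda=1$. A diagonal argument gives a sequence $p'<n$ with $p'/n\to1$ along which the conclusion of Theorem~\ref{thm:general} holds for every integer $\beta\ge2$. The argument above then applies to $p'$. After padding with zero columns, $\St(n,p)/\sqrt p$ and $\St(n,p')/\sqrt{p'}$ are subsets of the unit sphere of $\R^{n\times n}$ at Hausdorff distance $o(1)$. By \eqref{dudley}, the two normalized maxima have the same limit.
\end{proof}

\subsection{Reaching the Maximum from Noisy Evaluations}
Algorithm~\ref{alg} queries only feasible points. Its last step is a global optimization that uses no further evaluations, and we make no claim about its running time.

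\begin{algorithm}[ht]
\caption{Zeroth-order posterior mean maximization}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} Kernel $\xi$, noise level $\sigma$, budget $Q$.
\STATE Draw independent uniform points $X_1,\dots,X_Q\in\St(n,p)$ and observe noisy values $o_1,\dots,o_Q$.
\STATE Form the posterior mean $\bar f$ of $f$, and output a maximizer $\hat X$ of $\bar f$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:zo}
In the setting of Theorem~\ref{thm:max}, fix $k\ge1$, let $Q/d^k\to\infty$, and suppose that $\rho_k:=(\sum_{j>k}\gamma_j^2)^{1/2}<1$. Then, for a constant $C$ that depends only on $\xi$,
\[
\mathcal E_\lambda(\xi)-C\sqrt{\rho_k}\le\liminf\frac{\E f(\hat X)}{\sqrt{np}}\le\limsup\frac{\Val(Q)}{\sqrt{np}}\le\mathcal E_\lambda(\xi).
\]
In particular, $\Val(Q)/\sqrt{np}\to\mathcal E_\lambda(\xi)$ if $\xi$ has degree at most $k$. The same limit holds for every $\xi$ if $\log Q/\log d\to\infty$.
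\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:zo}]
The upper bound is Theorem~\ref{thm:max}. Let $\Pi$ be the orthogonal projection of $L^2(\St(n,p))$ onto the polynomials of degree at most $k$. Let $\mathcal K$ be its kernel and $d_k$ its rank, so $d_k\le(N+1)^k=O(d^k)$. By transitivity, $\|\mathcal K(\cdot,X)\|^2=d_k$ for all $X$. Given $f$, the estimator $\hat f=Q^{-1}\sum_io_i\mathcal K(\cdot,X_i)$ is unbiased for $\Pi f$. The posterior mean is the best predictor, so
\[
\E\|f-\bar f\|_{L^2}^2\le\E\|f-\hat f\|_{L^2}^2\le\rho^2:=\rho_k^2+d_k(\xi(1)+\sigma^2)/Q .
\]
Take a $\rho\sqrt p$-net of $\St(n,p)$ with at most $(3/\rho)^N$ points, and rotate it by an independent uniform element of $O(n)$. Let $X^*$ maximize $f$ on the rotated net. By invariance of the prior, $X^*$ is uniform and independent of $X_1,\dots,X_Q$.

Given the query points, $f-\bar f$ is a centered Gaussian process. Call its variance function $\varsigma^2$, so that $\E\varsigma^2(X^*)\le\rho^2$. For $\tau>0$, the variable $\exp(\tau(f-\bar f)-\tau^2\varsigma^2/2)$ has mean one at each point of the net. Summing over the net and applying Jensen's inequality, we get
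\[
\E(f-\bar f)(X^*)\le\tau^{-1}N\log(3/\rho)+\tau\rho^2/2 .
\]
We optimize over $\tau$ and use \eqref{dudley}. This gives
\[
\E f(\hat X)=\E\bar f(\hat X)\ge\E\bar f(X^*)\ge\E\max f-C\rho\sqrt{N\log(3/\rho)} .
\]
Since $\rho\to\rho_k$, Theorem~\ref{thm:max} completes the proof.
\end{proof}

\subsection{Intrinsic versus Ambient Dimension}
\begin{corollary}\label{cor:dim}
The constant $\mathcal E_0(\xi)$ is also the limit of $\max f/\sqrt n$ on the sphere $\St(n,1)$. For all $\lambda\in[0,1]$,
\[
\sqrt{1-\lambda/2}\;\mathcal E_0(\xi)\le\mathcal E_\lambda(\xi)\le\mathcal E_0(\xi).
\]
That is, to leading order the optimal value lies between $\mathcal E_0\sqrt d$ and $\mathcal E_0\sqrt N$.
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{cor:dim}]
Let $V^{\rm sph}$ be the value of \eqref{V} for the scalar flow $\dot y=1/(2y)+\zeta m$. From \eqref{gradW} and Jensen's inequality,
\[
\ip{-\nabla W(y)}y\le\frac12,\qquad\ip{-\nabla W(y)}{\mathbf 1}\ge\frac{d/N}{2\ip y{\mathbf 1}} .
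\]
Comparing $\|y_t\|$ with the scalar flow gives $V_\lambda\le V^{\rm sph}$. Next use controls proportional to $\mathbf 1$, and compare $\ip{y_t}{\mathbf 1}$ with the scalar flow multiplied by $\sqrt{d/N}$. This gives $V_\lambda(\zeta)\ge c\,V^{\rm sph}(\zeta/c)$, where $c=\lim\sqrt{d/N}=\sqrt{1-\lambda/2}$. In particular $V_0=V^{\rm sph}$. Taking infima over $\zeta$ proves the inequalities. For $p=1$ the same comparisons give $V_{n,1}\to V^{\rm sph}$, which can replace Lemma~\ref{lem:limit} in the proof of Theorem~\ref{thm:max}.
\end{proof}

\begin{remark}
Both inequalities can be strict. For $\xi(q)=q$ the minimizer is $\zeta=0$, so $\mathcal E_0=1$, while $\mathcal E_1=8/(3\pi)$ is the mean of the quarter-circle law. Thus $d$ controls the number of evaluations in Theorem~\ref{thm:zo}, as it does in \cite{LBM}, but it does not determine the value that they can reach.
\end{remark}

\section{Conclusions}
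We determined the global maximum of a Gaussian process with a dot-product kernel on large Stiefel manifolds and orthogonal groups, and showed that it is also the limit of what polynomially many noisy evaluations can reach. Theorem~\ref{thm:general} reduces the same question on other submanifolds of the sphere to an estimate for a linear model. We have not proved that estimate for Grassmann manifolds, where our proof of \eqref{slope} does not apply. We also leave open the smallest sufficient number of evaluations on $\St(n,p)$, and whether the value $\mathcal E_\lambda(\xi)$ can be reached in polynomial time.

\appendix
\section{Proof of Lemma~\ref{lem:temp}}
Write $B=B_S$. Let $x_B\in\M$ be the almost surely unique maximizer of $\ip B\cdot$, and let $\tilde\E$ be the expectation tilted by $e^{\beta h(B)}$. By invariance, $x_B$ has law $\mu_N$ under $\tilde\E$. Since $h(z+B)\ge h(B)+\ip z{x_B}$, we get $U_S\ge U$.

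For the other direction, put $e=B/S-\beta x_B$. Then $S\|e\|$ is the distance from $B$ to $\beta S\M$, and the tilted density of $B$ is proportional to $e^{-S\|e\|^2/2}$. The integral of this function is at least $(2\pi S)^{N/2}$. Moreover,
\[
S\|e\|^2\ge\|e\|^2\ge\|B\|^2/(2S^2)-\beta^2N .
\]
Hence
\[
\tilde\E\,e^{S\|e\|^2/4}\le\frac{e^{\beta^2N/4}(8\pi S^2)^{N/2}}{(2\pi S)^{N/2}}=e^{\beta^2N/4}(4S)^{N/2}.
\]
Shifting the Gaussian variable gives $e^{\beta U_S(z)}=e^{-\|z\|^2/(2S)}\,\tilde\E\,e^{\beta\ip z{x_B}+\ip ze}$. Let $\tau=S^{-1/2}$, and apply H\"older's inequality with exponents $1/(1-\tau)$ and $1/\tau$. Because $U\ge0$ and $|\ip zx|\le\sqrt N\|z\|$, the first factor is at most $\exp(\beta U(z)+\beta\tau\sqrt N\|z\|)$. For the second factor we use $\ip ze/\tau\le S\|e\|^2/4+\|z\|^2$. Together these give
\[
\beta(U_S-U)(z)\le\tau\Big(\beta\sqrt N\|z\|+\|z\|^2+\frac{\beta^2N}4+\frac N2\log(4S)\Big),
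\]
which proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:limit}}
By \eqref{contract}, $V_{n,p}$ and $V_\lambda$ are $\frac32$-Lipschitz in $\zeta\in L^1$. So it suffices to prove convergence for a fixed $\zeta$ that is bounded below by a positive constant. Extend $W=W^{n,p}$ to $L^2(0,1)$ by $+\infty$ outside the chamber.

We first show that $W^{n,p}\to W_\lambda$ in the sense of Mosco. Monotone functions that converge weakly in $L^2$ also converge almost everywhere and in $L^1$. Both logarithmic kernels are bounded below by linear functions. Truncate them above at a level $A$. The missing diagonal blocks then contribute at most $A/p$. Fatou's lemma, followed by $A\to\infty$, gives the lower limit inequality.

For a recovery sequence, let $W_\lambda(y)<\infty$, and replace $y(u)$ by $y(u)+\tau(1+u)$ with $\tau>0$. This does not increase $W_\lambda$, and it makes both kernels integrable. Average the result over the $p$ blocks. By Jensen's inequality, the upper limit of $W^{n,p}$ on these averages is at most $W_\lambda(y)$. Now let $\tau\to0$ slowly.

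Mosco convergence implies convergence of the resolvents of the subdifferentials \cite[Theorem 3.66]{Att}. This in turn implies uniform convergence of the gradient flows, for a fixed forcing and converging initial points \cite[Theorem 3.16]{Bre}. The flow of $W^{n,p}$ depends only on the block averages of the forcing, and averaging does not increase the cost. Hence $\liminf V_{n,p}(\zeta)\ge V_\lambda(\zeta)$.

Conversely, let $m^n$ and $y^n$ be the optimal control and path of Lemma~\ref{lem:opt}, so that $0\le m^n\le1$. Along a subsequence, $m^n\to m$ weak-$*$ in $L^\infty$. Let $\tilde y^n$ be the flow of $W^{n,p}$ from $\ell/n$ with forcing $\zeta m$. It converges to the corresponding flow $y$ of $W_\lambda$. By \eqref{gradW}, the functions $\int_u^1y_t^n$ are nondecreasing in $t$. They are also concave in $u$, and $y^n_t$ is bounded in $L^2$. By Helly's theorem, $y^n$ converges in $L^1((0,T)\times(0,1))$ along a further subsequence. Then \eqref{contract} gives
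\[
\frac12\|y_T^n-\tilde y_T^n\|^2\le\int_0^T\zeta\,\ip{m^n-m}{y^n-\tilde y^n}\,dt\longrightarrow0 .
\]
Thus $y_T^n\to y_T$. The cost is weakly lower semicontinuous, so $\limsup V_{n,p}(\zeta)\le V_\lambda(\zeta)$.\qed

\end{document}
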